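\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\rd}{{\rm d}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{Widths of the Bloch bands of random band matrices\\ in the metallic regime}
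\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider complex Gaussian block band matrices of size $N$ in dimension $d=1,2$ whose conductance $g$ is at least a fixed positive power of $N$, and ask how far an eigenvalue moves when the boundary conditions are twisted. We show that a bulk eigenvalue sweeps out $(\sqrt{2d}/\pi+o(1))\log g$ mean level spacings, whereas the Thouless energy is of the order of $g$ spacings. We also find the large deviation exponent of this width and, to leading order, the widths of the narrowest and of the widest bulk band. It follows that, with overwhelming probability, the periodic repetition of the sample has no spectral gap in the bulk.
\end{abstract}

\section{Introduction}
The energy levels of a disordered sample move when its boundary conditions are twisted. Since the work of Edwards and Thouless \cite{ET}, the size of this motion has been used to tell metals from insulators. We model the sample by the block band matrix of \cite{YY,DYYY}. Let $d\in\{1,2\}$ and $\T=(\Z/L\Z)^d$ with $L\geq3$, and let $[a]$ be the representative of $a\in\T$ in $(-L/2,L/2]^d$. Each $a\in\T$ carries a block of $n=W^d$ indices $x\in a$, so that there are $N=nL^d$ indices in all. The matrix $H$ is Hermitian. Its entries on and above the diagonal are independent centred Gaussians, real on the diagonal and circular complex above it, with
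\[
\E|H_{xy}|^2=\frac{S_{ab}}n\quad(x\in a,\ y\in b),\qquad S_{ab}:=\frac{\mathbf 1(\|[a-b]\|_1\leq1)}{2d+1}.
\]
A twist $\theta\in\mathbb R^d$ of the boundary conditions, or equivalently an Aharonov--Bohm flux, turns $H$ into
\[
H^\theta_{xy}:=e^{i\theta\cdot[a-b]/L}H_{xy}.
\]
Each $H^\theta$ has the law of $H$, and its eigenvalues $\lambda_1(\theta)\leq\dots\leq\lambda_N(\theta)$ are $2\pi$-periodic in $\theta$. The interval $B_k:=\{\lambda_k(\theta):\theta\in\mathbb R^d\}$ is the $k$-th \emph{Bloch band}. By Floquet theory, $\bigcup_kB_k$ is the spectrum of the operator on $\ell^2(\Z^d;\mathbb C^n)$ obtained by repeating the sample periodically.

The Thouless energy of the model is of order $L^{-2}$ and the level spacing is of order $N^{-1}$. Their ratio is the dimensionless conductance. We fix $\mathfrak c>0$ and assume throughout that
\begin{equation}\label{hyp}
g:=N/L^2\geq N^{\mathfrak c},\qquad N\to\infty .
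\end{equation}
In dimension $1$ this means $W\geq N^{(1+\mathfrak c)/2}$, which is the delocalised phase up to a small power of $N$. In dimension $2$ we have $g=W^2$, and $L$ may be as large as any fixed power of $W$.

Let $\varrho(E)=\sqrt{4-E^2}/(2\pi)$, define $\gamma_k$ by $N\int_{-2}^{\gamma_k}\varrho=k$, and let $\Delta_k:=1/(N\varrho(\gamma_k))$ be the mean level spacing at $\gamma_k$. Fix $\kappa\in(0,1)$ and $\theta_0\in[-\pi,\pi]^d\setminus\{0\}$. The set of bulk labels is $\mathcal K:=\{k:|\gamma_k|\leq2-\kappa\}$. We study
\[
\mathsf w_k:=\frac{|B_k|}{\Delta_k},\qquad
\mathsf m(E):=\#\{k:\min B_k\leq E<\max B_k\},\qquad
\mathsf s_k:=\frac{|\lambda_k(\theta_0)-\lambda_k(0)|}{\Delta_k}.
\]
These are the width of a band, the number of bands crossing the energy $E$, and the shift of a level. The shift used by Edwards and Thouless, from periodic to antiperiodic boundary conditions, is the case $\theta_0=\pi$ or $(\pi,0)$.

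\begin{theorem}\label{Th}
Assume \eqref{hyp} and let $w_*:=\sqrt{2d}/\pi$.

\noindent(i) For fixed $w$ and $D>0$, uniformly in $k\in\mathcal K$ and for $N$ large,
\begin{align*}
\PP(\mathsf w_k\leq w\log g)&\leq N^{-D}&&\text{if }w<w_*,\\
\PP(\mathsf w_k\geq w\log g)&=g^{\,d-\pi^2w^2/2+o(1)}&&\text{if }w>w_*.
\end{align*}
In particular $\mathsf w_k/\log g\to w_*$ in probability.

\noindent(ii) The narrowest and the widest bulk band satisfy, in probability,
\[
\frac{\min_{k\in\mathcal K}\mathsf w_k}{\log g}\to\frac{\sqrt{2d}}\pi,\qquad
\frac{\max_{k\in\mathcal K}\mathsf w_k}{\sqrt{\log g\,\log(Ng^d)}}\to\frac{\sqrt2}\pi .
\]
(iii) Parts (i) and (ii) also hold with $\mathsf m(E)$, $|E|\leq2-\kappa$, in place of $\mathsf w_k$, $k\in\mathcal K$.

\noindent(iv) For fixed $w>0$ we have $\PP(\mathsf s_k\geq w\log g)=g^{-\pi^2w^2/2+o(1)}$ uniformly in $k\in\mathcal K$. Moreover $\max_{k\in\mathcal K}\mathsf s_k/\sqrt{\log g\,\log N}\to\sqrt2/\pi$ in probability.
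\end{theorem}

A band is thus much wider than a level spacing and much narrower than the Thouless energy. The constants do not depend on the energy. That the bands leave no gap in the bulk is shown in Corollary~\ref{gaps}.

Our starting point is the paper of Louis \cite{Louis}. Refining the Altshuler--Shklovskii formulas of Erd\H{o}s and Knowles \cite{EK1,EK2}, she found an oscillating term in the density correlations in dimension $2$ and asked for its physical meaning. It comes from the real part of $\sum_{\nu\in\Z^2}(|\nu|^2+ib)^{-2}$, where $b$ is the energy difference in units of the Thouless energy. Poisson summation writes this series as a sum over closed diffusive paths, classed by their winding around the torus. The contractible paths give $\pi/(ib)$, which has no real part. The oscillation therefore comes from winding paths, and these are the only ones that feel a twist. Theorem~\ref{Th} measures their effect on individual eigenvalues.

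In the physics literature the conductance is related to the response to an infinitesimal twist \cite{AM,FS}; see \cite{CGIMZ} for numerics on band matrices. The perturbative velocity correlations of Szafer and Altshuler \cite{SA} suggest that a level is logarithmically correlated in the flux. We know of no earlier determination of the band width in the metallic regime. The closest rigorous results concern the maximal fluctuation of the eigenvalues of a single mean-field matrix, found to leading order for unitary ensembles in \cite{CFLW} and for Wigner matrices in \cite{BLZ}.

We rely on the one-matrix resolvent estimates of Yau and Yin \cite{YY} and of Dubova, Yang, Yau and Yin \cite{DYYY}, and we use their stochastic flow. Two further estimates are needed. The first is a local law for two resolvents with different twists and energies (Proposition~\ref{two}). Its proof bounds products of resolvent blocks by Schatten norms, as in \cite{LY}. The second controls the counting function below the scale of the local law. Since the whole effect has size $\log g$, the usual loss of a factor $N^\tau$ is not allowed there (Proposition~\ref{micro}). We obtain it from loop equations, following the idea of \cite{BMP}; see also \cite{BH}.

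The second-order term of the width remains open, as do real symmetric matrices, non-Gaussian entries and dimensions $d\geq3$.

\section{Calculation of the band widths}
Write $\Lambda:=\log g$, so that $\Lambda\leq\log N\leq\Lambda/\mathfrak c$. Fix $0<\eps\leq1/400$ and put $\delta:=\eps/20$. Constants $c,C$ do not depend on $N$ or $\eps$, and $o(1)$ refers to $N\to\infty$ with $\eps$ fixed. We often use the bound $\PP(\sup_tZ_t\geq x,\ \langle Z\rangle_\infty\leq a)\leq e^{-x^2/(2a)}$ for a continuous martingale $Z$ started at $0$.

Let $r_t:=1-t$, and define times $t_0<t_1<t_2$ and a variance $V_t$ by
\[
r_{t_0}=\min(1,g^{\delta}L^{-2}),\quad r_{t_1}=g^{-\delta}L^{-2},\quad r_{t_2}=\frac{g^\eps}N,\qquad V_t:=\frac1{2\pi^2}\log\frac{r_{t_1}}{r_t}.
\]
Then $\Lambda':=2\pi^2V_{t_2}=(1-\eps-\delta)\Lambda$. We use the grids
\[
\cJ_0:=N^{-1}\Z\cap[-2+\tfrac\kappa2,2-\tfrac\kappa2],\qquad\Gamma:=\big(g^{-1/2}\Z^d\cap[-\pi,\pi]^d\big)\cup\{\theta_0\},
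\]
and $\theta^\sharp$ denotes a point of $\Gamma$ nearest to $\theta$. For $i=(E,\theta)$ and $j=(E',\theta')$ set
\[
\mathsf d_{ij}:=|E-E'|+L^{-2}\dist(\theta-\theta',2\pi\Z^d)^2 .
\]
The calculation rests on the following description of the counting function $\cN(E,\theta):=\#\{k:\lambda_k(\theta)\leq E\}$. It is proved in the appendix.

\begin{proposition}\label{key}
On a suitable filtered probability space there are a copy of $H$, $\cF_{t_1}$-measurable random variables $A(E)$, $E\in\cJ_0$, and real continuous martingales $(X_t(i))_{t\in[t_1,t_2]}$, $i\in\cJ_0\times\Gamma$, started at $0$, with the following properties.

\noindent(a) For every $D>0$ there is a constant $C_D$ such that, for $N$ large and with probability at least $1-N^{-D}$,
\begin{equation}\label{rep}
\Big|\cN\Big(E+\frac x{N\varrho(E)},\theta\Big)-A(E)-x-X_{t_2}(E,\theta^\sharp)\Big|\leq C_D\sqrt\eps\,\Lambda
\end{equation}
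for all $E\in\cJ_0$, $\theta\in[-\pi,\pi]^d$ and $|x|\leq\Lambda^2$.

\noindent(b) There are deterministic positive semidefinite matrices $c_t$ and numbers $e_t\geq0$, with $\int_{t_1}^{t_2}e_t\,\rd t\leq g^{-\delta/2}$, such that almost surely
\[
\Big|\frac{\rd}{\rd t}\langle X(i),X(j)\rangle_t-c_t(i,j)\Big|\leq e_t,\qquad
\Big|c_t(i,i)-\frac1{2\pi^2r_t}\Big|\leq e_t,\qquad|c_t(i,j)|\leq\frac C{r_t+\mathsf d_{ij}}+e_t .
\]
If $i$ and $j$ have the same energy, then also $c_t(i,j)\geq-e_t$.
\end{proposition}

To treat widths and shifts together, let $\Omega$ be either $\Gamma$ or $\{0,\theta_0\}$, and put $d_\Omega:=d$ or $d_\Omega:=0$ respectively. Define
\[
R_\Omega(E):=\max_{\theta,\theta'\in\Omega}\big(X_{t_2}(E,\theta)-X_{t_2}(E,\theta')\big).
\]
In Subsections~\ref{up} and~\ref{low}, probabilities are conditional on $\cF_{t_1}$, and estimates are uniform for $w$ in compact subsets of $(0,\infty)$.

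\subsection{Upper bound}\label{up}
\begin{proposition}\label{upper}
For $E\in\cJ_0$ we have $\PP(R_\Omega(E)\geq w\Lambda)\leq Cg^{d_\Omega-\pi^2w^2/2}$.
\end{proposition}
\begin{proof}
By Proposition~\ref{key}(b), the bracket of $X(E,\theta)-X(E,\theta')$ is at most $2V_{t_2}+o(1)\leq\Lambda/\pi^2$. There are at most $Cg^{d_\Omega}$ pairs $(\theta,\theta')$.
\end{proof}

\subsection{Lower bound}\label{low}
Let $\cJ$ be either a single point of $\cJ_0$ or the set $\cJ_0\cap[-\frac12,\frac12]$. If $\Omega=\Gamma$, let $\Gamma^+$ and $\Gamma^-$ be the intersections of $\Gamma$ with two fixed disjoint closed cubes in $(-\pi,\pi)^d$. Otherwise let $\Gamma^+=\{\theta_0\}$ and $\Gamma^-=\{0\}$. For $i=(E,\theta^+,\theta^-)\in\cI:=\cJ\times\Gamma^+\times\Gamma^-$ put
\[
Y_i^\pm(t):=\pm X_t(E,\theta^\pm),\qquad Y_i:=Y_i^++Y_i^- .
\]
Twists lying in different cubes have $\mathsf d\geq cL^{-2}$. By Proposition~\ref{key}(b), the mutual bracket of the corresponding martingales then has total variation $o(1)$.

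The next proof is a second moment argument with a barrier, of the kind explained in \cite{Kistler}.

\begin{proposition}\label{second}
We have
\[
\PP\Big(\max_{i\in\cI}Y_i(t_2)\geq w\Lambda'-2\Lambda^{2/3}\Big)\geq g^{-o(1)}\min\big(1,|\cJ|\,g^{d_\Omega-\pi^2w^2/2}\big).
\]
\end{proposition}
\begin{proof}
Put $\beta=\pi^2w$ and $Z_i^\pm(t)=\exp(\beta Y_i^\pm(t)-\beta^2V_t/2)$. Let $\mathcal A_i$ be the event that $|Y_i^\pm(t)-\beta V_t|\leq\Lambda^{2/3}$ for both signs and all $t$, and let
\[
Z:=\sum_{i\in\cI}Z_i^+(t_2)Z_i^-(t_2)\mathbf 1_{\mathcal A_i}.
\]
On $\mathcal A_i$ we have $Y_i(t_2)\geq w\Lambda'-2\Lambda^{2/3}$. It therefore suffices to bound $\PP(Z>0)\geq(\E Z)^2/\E Z^2$ from below.

Up to a bounded factor, $Z_i^+Z_i^-$ is the stochastic exponential of $\beta Y_i$. Under the measure tilted by this exponential, Girsanov's theorem shows that $Y_i^\pm-\beta V_t$ is within $o(1)$ of a martingale with bracket at most $\Lambda$. Hence $\mathcal A_i$ has tilted probability $1-o(1)$, and $\E Z\geq c|\cI|$.

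For $i,j\in\cI$, let $\mathsf d^\pm$ be the distance $\mathsf d$ between their components $(E,\theta^\pm)$. Let $t^\pm$ be the time at which $r_t$ equals the point of $[r_{t_2},r_{t_1}]$ nearest to $\mathsf d^\pm$. Put $\chi^\pm=r_{t_1}/r_{t^\pm}\in[1,g]$ and $b=\pi^2w^2/4$. On $\mathcal A_j$,
\[
Z_j^\pm(t^\pm)\leq(\chi^\pm)^be^{\beta\Lambda^{2/3}}.
\]
The four martingales $Y_i^\pm$ and $Y_j^\pm-Y_j^\pm(\cdot\wedge t^\pm)$ have mutual brackets $O(1)$, because $\int_0^{\mathsf d}(r+\mathsf d)^{-1}\rd r\leq1$. Consequently the product of $Z_i^+(t_2)Z_i^-(t_2)$ and the two ratios $Z_j^\pm(t_2)/Z_j^\pm(t^\pm)$ has bounded expectation. Let $\mathbf P$ and $\mathbf E$ refer to $i,j$ chosen independently and uniformly in $\cI$. We have shown that
\[
\E Z^2\leq g^{o(1)}|\cI|^2\,\mathbf E\,(\chi^+\chi^-)^b .
\]

If $\chi^\pm\geq u>1$, then the two twists in $\Gamma^\pm$ are within $u^{-1/2}$ of each other and the two energies are within $L^{-2}/u$. For $u\leq g$ these distances are at least the spacings of the grids. Thus, for $u_\pm\in[1,g]$,
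\[
\mathbf P(\chi^+\geq u_+,\ \chi^-\geq u_-)\leq C(u_+u_-)^{-d_\Omega/2}.
\]
When $\cJ$ is not a single point and $u_+u_->1$, the energies contribute a further factor $CL^{-2}/\max(u_+,u_-)\leq CL^{-2}(u_+u_-)^{-1/2}$. In that case $|\cJ|\asymp N=gL^2$. Summing over dyadic $u_\pm$ gives, in both cases,
\[
\mathbf E\,(\chi^+\chi^-)^b\leq C\Lambda^2\max\big(1,|\cJ|^{-1}g^{2b-d_\Omega}\big).\qedhere
\]
\end{proof}

\begin{proposition}\label{conc}
Suppose that $|\cJ|\,g^{d_\Omega-\pi^2w^2/2}\geq1$, and fix $D>0$. Then
\[
\PP\Big(\max_{E\in\cJ}R_\Omega(E)\leq w\Lambda'-\eps\Lambda\Big)
\]
tends to zero. If $\Omega=\Gamma$, it is at most $N^{-D}$ for $N$ large.
\end{proposition}
\begin{proof}
We smooth the maximum as in \cite{Chat}. Let $F(y)=\Lambda^{-1}\log\sum_{i\in\cI}e^{\Lambda y_i}$. Then $F(y)=\max_iy_i+O(1)$, the gradient of $F$ is a probability vector, and $\sum_{i,j}|\partial_i\partial_jF|\leq2\Lambda$. Let $\widetilde Y$ be built like $Y$ from a Gaussian martingale with covariance rate $c_t$, and set $f(t,y)=\E F(y+\widetilde Y(t_2)-\widetilde Y(t))$. The function $f$ solves the backward heat equation of $\widetilde Y$ and inherits the derivative bounds of $F$. By It\^o's formula and Proposition~\ref{key}(b),
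\[
\max_{i\in\cI}Y_i(t_2)=\mu+\cM+O(1),\qquad\mu:=f(t_1,0),\quad\cM:=\int_{t_1}^{t_2}\nabla f(t,Y(t))\cdot\rd Y(t).
\]
The number $\mu$ is deterministic. Since $\nabla f$ is a probability vector, the bracket of $\cM$ is at most $\Lambda$.

If $\mu<w\Lambda'-\eps\Lambda/2$, the probability in Proposition~\ref{second} would be at most $g^{-c\eps^2}$, whereas it is $g^{-o(1)}$. Hence $\mu\geq w\Lambda'-\eps\Lambda/2$ for large $N$, and the first claim follows.

If $\Omega=\Gamma$, apply this to $q$ pairs of cubes, all $2q$ cubes being disjoint. The resulting martingales $\cM_1,\dots,\cM_q$ have mutual brackets $o(1)$, so their average has bracket at most $\Lambda/q+1$. Now $\max_ER_\Gamma(E)$ is at least the average of the $q$ maxima. The probability in question is therefore at most $g^{-c\eps^2q}$, and we take $q$ large.
\end{proof}

\subsection{Passage to the bands}
\begin{proof}[Proof of Theorem~\ref{Th}]
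Fix a large $D$. Outside an event of probability $O(N^{-D})$ we may assume \eqref{rep}, the bound $\max_i|X_{t_2}(i)|\leq C_D\Lambda$, and the global semicircle law \cite{BoMoPa}. The last holds with this probability by Gaussian concentration. It gives $A(E)/N=\int_{-2}^E\varrho+o(1)$ uniformly on $\cJ_0$. Comparing \eqref{rep} at neighbouring grid points gives $A(E+1/N)-A(E)=O(\Lambda)$.

Since $\mathsf m(E)=\max_\theta\cN(E,\theta)-\min_\theta\cN(E,\theta)$, we have
\begin{equation}\label{mR}
\mathsf m(E')=R_\Gamma(E)+O(\sqrt\eps\,\Lambda)\qquad(E\in\cJ_0,\ |E'-E|\leq1/N).
\end{equation}
Here and below the implied constants depend on $D$ but not on $\eps$.

Next suppose that $|A(E)-k|\leq\Lambda^{3/2}$. Then $\gamma_k=E+o(1)$. Since $\lambda_k(\theta)\leq E'$ is equivalent to $\cN(E',\theta)\geq k$, \eqref{rep} gives
\[
N\varrho(E)(\lambda_k(\theta)-E)=k-A(E)-X_{t_2}(E,\theta^\sharp)+O(\sqrt\eps\,\Lambda)
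\]
for all $\theta$. Therefore
\begin{equation}\label{wR}
\mathsf w_k=R_\Gamma(E)+O(\sqrt\eps\,\Lambda),\qquad\mathsf s_k=R_{\{0,\theta_0\}}(E)+O(\sqrt\eps\,\Lambda).
\end{equation}

Given $k\in\mathcal K$, let $E_k$ be the smallest minimiser of $|A(E)-k|$ in $\cJ_0$. By the first paragraph $|A(E_k)-k|=O(\Lambda)$, so \eqref{wR} holds with $E=E_k$. As $E_k$ is $\cF_{t_1}$-measurable, Propositions~\ref{upper}--\ref{conc} apply with $\cJ=\{E_k\}$. Propositions~\ref{upper} and~\ref{second} give the two upper tails in (i) and (iv), and Proposition~\ref{conc} with $w=w_*$ gives the lower tail in (i). In each case we first choose $D$ large, then let $N\to\infty$, and finally let $\eps\to0$.

The statement on the minimum in (ii) follows from (i) and a union bound. For the maxima in (ii) and (iv), define $w$ by $\pi^2w^2/2=d_\Omega+\log N/\Lambda$. This number stays in a compact subset of $(0,\infty)$, and
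\[
w\Lambda=\frac{\sqrt2}\pi\sqrt{\log g\,\log(Ng^{d_\Omega})}.
\]
Proposition~\ref{upper} and a union bound over $k$ show that the maximum is at most $(w+O(\sqrt\eps))\Lambda$ with probability tending to one. Conversely, Proposition~\ref{conc} with $\cJ=\cJ_0\cap[-\frac12,\frac12]$ provides, with probability tending to one, an $E\in\cJ$ with $R_\Omega(E)\geq(w-O(\eps))\Lambda$. The label $k=\lceil A(E)\rceil$ lies in $\mathcal K$ and satisfies \eqref{wR}. This proves (ii) and (iv).

Part (iii) follows in the same way from \eqref{mR}, with union bounds taken over $\cJ_0$.
\end{proof}

\begin{corollary}\label{gaps}
Assume \eqref{hyp} and fix $w<w_*$ and $D>0$. For $N$ large, with probability at least $1-N^{-D}$, every $E\in[-2+\kappa,2-\kappa]$ lies in at least $w\log g$ Bloch bands. In particular, the spectrum of the periodically repeated sample contains this whole interval.
\end{corollary}
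\begin{proof}
Combine \eqref{mR} with Proposition~\ref{conc} for each of the at most $4N$ points of $\cJ_0$.
\end{proof}

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{subsection}{0}\setcounter{theorem}{0}\setcounter{equation}{0}
We prove Proposition~\ref{key}. Energies satisfy $|E|\leq2-\kappa/4$, and twists lie in $[-\pi,\pi]^d$. An event holds with overwhelming probability (w.o.p.) if it has probability at least $1-N^{-D}$ for every $D$ and large $N$. We write $\xi\prec\zeta$ if $|\xi|\leq N^\tau\zeta$ w.o.p.\ for every $\tau>0$. All the resolvent quantities below are, w.o.p., Lipschitz in the energy and the twist and H\"older in time, with constants at most $N^C$. A net argument therefore makes the estimates simultaneous in these parameters.

Let $P_a$ be the projection onto block $a$ and let $\tr:=n^{-1}\Tr$. We write $\|\cdot\|_q$ for the Schatten norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\max}$ for the largest modulus of an entry.

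\subsection{One resolvent}
Let $H_t$ be the Hermitian Brownian motion with $H_0=0$ and $H_1\overset{d}{=}H$. Let $m$ be either root of $m^2+Em+1=0$. Then $|m|=1$ and $\im m=\pm\sigma$, where $\sigma:=\pi\varrho(E)$. Put
\[
z_t:=E+r_tm,\quad G_t:=(H_t^\theta-z_t)^{-1},\quad h_a:=\tr P_aG_t,\quad\ell_t:=\min(r_t^{-1/2},L),\quad M_t:=n\ell_t^dr_t.
\]
The parameter $M_t$ is nonincreasing in $t$. It equals $Nr_t$ if $r_t\leq L^{-2}$ and is at least $g$ otherwise. It\^o's formula gives
\begin{equation}\label{dG}
\rd G_t=-G_t\,\rd H_t^\theta\,G_t+G_t\mathcal DG_t\,\rd t,\qquad\mathcal D:=\sum_{a,b}S_{ab}(h_b-m)P_a .
\end{equation}

The following is contained in \cite[Theorems 2.3, 2.4 and Section 2.6]{YY} for $d=1$, and in \cite[Theorems 2.3, 2.5 and Lemmas 2.16--2.18]{DYYY} for $d=2$.

\begin{proposition}\label{known}
Assume \eqref{hyp} and fix $\tau,D>0$. For $N^{-1+\tau}\leq r_t\leq1$,
\begin{gather}
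\|G_t-m\|_{\max}\prec M_t^{-1/2},\qquad h_a-m\prec M_t^{-1},\label{k1}\\
\tr(P_aG_tP_bG_t^*)-(1-tS)^{-1}_{ab}\prec\frac n{M_t^2},\qquad\tr(P_aG_tP_bG_t)-m^2(1-tm^2S)^{-1}_{ab}\prec\frac n{M_t^2},\label{k2}\\
\|P_aG_tP_b\|_q\prec nM_t^{-1+1/q}\qquad(2\leq q\leq\infty),\label{k3}\\
\|P_aG_tP_b\|\prec N^{-D}\qquad\text{if }|[a-b]|\geq N^\tau\ell_t.\label{k4}
\end{gather}
\end{proposition}

For even $q$, \eqref{k3} is the loop bound $n^{-q}\Tr(P_aG_tP_bG_t^*)^{q/2}\prec M_t^{1-q}$ of these papers. The other values of $q$ follow by interpolation and by letting $q$ grow.

Every bulk spectral parameter $z$ with $0<\im z\leq1$ can be written as $z_t/\sqrt t$, with $r_t\asymp\im z$ and $m_{\rm sc}(z)=\sqrt t\,m$ \cite[Lemma 2.8]{YY}. Here $m_{\rm sc}$ is the Stieltjes transform of $\varrho$. Since $H_t\overset d=\sqrt tH$, the estimates also apply to $(H-z)^{-1}$.

Above the Thouless energy, a twist acts on the resolvent as a gauge transformation. In the next lemma the dependence on $\theta$ is shown explicitly.

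\begin{lemma}\label{gauge}
If $r_t\geq g^\delta L^{-2}$, then for every $D$, w.o.p.,
\[
P_aG_t^\theta P_b=e^{i\theta\cdot[a-b]/L}P_aG_t^0P_b+O(N^{-D}),\qquad\Tr\log(H_t^\theta-z_t)=\Tr\log(H_t-z_t)+O(N^{-D}).
\]
\end{lemma}
\begin{proof}
Let $\widetilde G$ have the blocks $e^{i\theta\cdot[a-b]/L}P_aG_t^0P_b$. By \eqref{k4}, the blocks with $|[a-b]|\geq L/4$ are negligible. For the others, $[c-a]+[a-b]=[c-b]$ whenever $S_{ca}\neq0$. Hence $(H_t^\theta-z_t)\widetilde G=1+O(N^{-D})$, which gives the first claim.

It follows that $\nabla_\theta\Tr\log(H_t^\theta-z_t)=\Tr G_t^\theta\nabla_\theta H_t^\theta$ is constant in $\theta$ up to $O(N^{-D})$, because the phases cancel. The function being periodic, this constant is $O(N^{-D})$.
\end{proof}

\subsection{Two resolvents}
Consider two sets of parameters $(E_j,m_j,\theta_j)$, $j=1,2$, with resolvents $G_1,G_2$ built from the same $H_t$. Put $\theta=\theta_1-\theta_2$, $\alpha=m_1m_2$, $\omega=|1-\alpha|$, and
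\[
S^\theta_{ab}:=e^{i\theta\cdot[a-b]/L}S_{ab},\qquad(T_t)_{ab}:=\tr(P_aG_1P_bG_2),\qquad\Theta_t:=\alpha(1-t\alpha S^\theta)^{-1}.
\]
The eigenvalues of $S^\theta$ are $\widehat S(p)=(1+2\sum_i\cos p_i)/(2d+1)$ with $p\in L^{-1}(2\pi\Z^d+\theta)$ modulo $2\pi$.

\begin{lemma}\label{prop}
For $p\in[-\pi,\pi]^d$ we have $|1-t\alpha\widehat S(p)|\geq c(r_t+\omega+|p|^2)$. The absolute row and column sums of $\Theta_t$ are at most $C/(r_t+\omega)$. Finally, $(\Theta_t)_{ab}=O(N^{-D})$ if $|[a-b]|\geq N^\tau\ell_t$.
\end{lemma}
\begin{proof}
Let $\rho=|1-t\alpha|\asymp r_t+\omega$. The first claim follows by combining $|1-t\alpha\widehat S|\geq1-|\widehat S|\geq c|p|^2$ with $|1-t\alpha\widehat S|\geq\rho-C|p|^2$.

Let $f$ be the function on $\Z^d$ with Fourier transform $\widehat f=(1-t\alpha\widehat S)^{-1}$. Then $(\Theta_t)_{ab}$ is $\alpha$ times the sum of $f(x)e^{i\theta\cdot x/L}$ over $x\equiv a-b$. We have $|(1-\rho\nabla_p^2)\widehat f|\leq C/(\rho+|p|^2)$. By Cauchy--Schwarz and Plancherel,
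\[
\|f\|_{\ell^1}\leq C\rho^{-d/4}\|(1-\rho\nabla_p^2)\widehat f\|_{L^2}\leq C/\rho .
\]
The last claim follows from $|(\Theta_t)_{ab}|\leq\sum_jt^j(S^j)_{ab}$ and Hoeffding's inequality.
\end{proof}

\begin{proposition}\label{two}
With overwhelming probability, $\|T_t-\Theta_t\|_{\max}\leq g^{5\delta}nM_t^{-2}$ for all $t\in[t_0,t_2]$ and all choices of the parameters.
\end{proposition}
\begin{proof}
Write $\cE=T-\Theta$. Define $s$ by $r_s=g^\delta(\omega+L^{-2})$ if this number is at most $g^{-\delta}$, and put $s=0$ otherwise. In both cases $s\leq t_0$ and $r_s\leq g^{2\delta}(\omega+L^{-2})$.

\emph{Step 1: the initial estimate $\|\cE_s\|_{\max}\prec nM_s^{-2}$.} If $s=0$, then $\cE_0=0$. Let $s>0$. By Lemmas~\ref{gauge} and~\ref{prop}, the twists multiply $(T_s)_{ab}$ and $(\Theta_s)_{ab}$ by the same phase, up to negligible errors. We may thus take $\theta_1=\theta_2=0$. Let $z_{j,s}$ be the two spectral parameters. For complex $x,y$ put
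\[
z=z_{1,s}+x+iy,\qquad z'=\bar z_{1,s}+x-iy,\qquad\mu=m_{\rm sc}(z/\sqrt s)\,m_{\rm sc}(z'/\sqrt s),
\]
and
\[
f(x,y):=\tr\big(P_a(H_s-z)^{-1}P_b(H_s-z')^{-1}\big)-s^{-1}\mu\,(1-\mu S)^{-1}_{ab}.
\]
The function $f$ is holomorphic and bounded by $N^C$ for $|x|,|y|\leq cr_s$. For real $x,y$ we have $z'=\bar z$, so $f\prec nM_s^{-2}$ by \eqref{k2}. Since $|m_2-\bar m_1|=\omega\leq g^{-\delta}r_s$, the entry $(\cE_s)_{ab}$ is the value of $f$ at a point of the bidisc of radius $\rho:=Cg^{-\delta}r_s$.

On this bidisc, $f$ differs from its Taylor polynomial of degree $p$ by at most $N^Cg^{-\delta p}$. This is negligible for a large fixed $p$. The polynomial is therefore $\prec nM_s^{-2}$ on the real square $[-\rho,\rho]^2$. All norms on polynomials of degree at most $p$ are equivalent, so the same bound holds on the bidisc.

\emph{Step 2: the flow.} For $x\in a$ and $y\in b$ we have $(\rd H^{\theta_1})_{xy}(\rd H^{\theta_2})_{yx}=n^{-1}S^\theta_{ab}\,\rd t$. Hence \eqref{dG} gives
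\begin{equation}\label{dT}
\rd T=TS^\theta T\,\rd t+\mathcal W\,\rd t+\rd\cM,
\end{equation}
where
\begin{align*}
\mathcal W_{ab}&=\tr(P_aG_1\mathcal D_1G_1P_bG_2)+\tr(P_aG_1P_bG_2\mathcal D_2G_2),\\
\rd\cM_{ab}&=-\tr(\rd H^{\theta_1}G_1P_bG_2P_aG_1)-\tr(\rd H^{\theta_2}G_2P_aG_1P_bG_2).
\end{align*}
For any matrix $B$, the quadratic variation of $\tr(B\,\rd H^{\theta_j})$ is $n^{-3}\sum_{c,e}S_{ce}\|P_cBP_e\|_2^2\,\rd t$. By \eqref{k4}, only $N^{\tau}\ell_t^d$ blocks matter in each sum. H\"older's inequality, \eqref{k1}, and \eqref{k3} with $q=3$ and $q=6$ now give
\[
\mathcal W_{ab}\prec\frac{\ell_t^d}{nM_t}\cdot\frac{n^3}{M_t^2}=\frac n{r_tM_t^2},\qquad
\frac{\rd\langle\cM_{ab},\overline{\cM_{ab}}\rangle}{\rd t}\prec\frac{\ell_t^d}{n^3}\cdot\frac{n^6}{M_t^5}=\frac{n^2}{r_tM_t^4}.
\]
Therefore $\mathcal R_t:=\cE_s+\int_s^t(\mathcal W\,\rd u+\rd\cM)$ satisfies $\|\mathcal R_t\|_{\max}\prec nM_t^{-2}$.

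Since $\partial_t\Theta=\Theta S^\theta\Theta$, Duhamel's formula applied to $\cE-\mathcal R$ yields
\[
\cE_t=\mathcal R_t+\int_s^tU_{u,t}\big(\Theta S^\theta\mathcal R+\mathcal RS^\theta\Theta+\cE S^\theta\cE\big)_u\,U_{u,t}\,\rd u,\qquad U_{u,t}:=1+(t-u)S^\theta\Theta_t .
\]
By Lemma~\ref{prop}, the absolute row and column sums of $U_{u,t}$ are at most
\[
C\,\frac{r_u+\omega}{r_t+\omega}\leq Cg^{2\delta}\frac{M_u}{M_t}.
\]
Indeed, if $r_u\leq L^{-2}$, the ratio on the left is at most $r_u/r_t=M_u/M_t$. Otherwise it is at most $2g^{2\delta}\max(1,(L^2r_t)^{-1})$, and this maximum is at most $M_u/M_t$.

By \eqref{k4} and Lemma~\ref{prop}, $\|\cE S^\theta\cE\|_{\max}\prec\ell_u^d\|\cE\|_{\max}^2+N^{-D}$. Put $\Psi_t=M_t^2\|\cE_t\|_{\max}/n$. Using $\int_s^t\rd u/r_u\leq\log N$, we obtain
\[
\Psi_t\prec g^{4\delta}\Big(1+\sup_{s\leq u\leq t}\Psi_u^2/M_u\Big).
\]
Here $M_u\geq g^{20\delta}$ and $\Psi_s\prec1$. By continuity, $\Psi$ never reaches $g^{5\delta}$.
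\end{proof}

\subsection{The last scales}
In this subsection $\theta=0$, and $\psi_k$ are orthonormal eigenvectors of $H$. We first need quantum unique ergodicity with overwhelming probability. For $d=1$ a sharper bound is proved in \cite{ER}.

\begin{lemma}\label{que}
If $\lambda_k$ and $\lambda_l$ are within $g^{1/3}/N$ of $E$, then $L^d\langle\psi_k,P_a\psi_l\rangle-\delta_{kl}\prec g^{-1/6}$.
\end{lemma}
\begin{proof}
Let $q=\delta_a-L^{-d}\mathbf 1\in\mathbb R^\T$ and $Q=\sum_bq_bP_b$. Take $\im m>0$ and put
\[
B=Q\,(\im G_t)\,Q\geq0,\qquad\Xi_t=\tr(B\im G_t).
\]
We follow $\Xi_t$ while $K:=Nr_t=M_t$ decreases from $g$ to order $g^{1/3}$. It is a linear combination of the forms $q^\top Tq$ with $G_1,G_2\in\{G_t,G_t^*\}$.

As $q$ has no zero mode, Lemma~\ref{prop} gives $\|\Theta_tq\|_\infty\leq CL^{-d}\sum_{p\neq0}|p|^{-2}\prec n/g$. By \eqref{k2}, both $\|Tq\|_\infty$ and $\|T^\top q\|_\infty$ are $\prec n/g+n/K^2$. In particular $\Xi\prec n/g$ at the initial time. The quadratic term in \eqref{dT} contributes $\prec\int L^d(n/g+n/K^2)^2\,\rd t\prec n/g$.

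We bound the other two terms by $\Xi$ itself, using $GG^*=\im G/(\sigma r_t)$. First,
\[
|\tr(G\mathcal DGB)|\leq\|\mathcal D\|\tr(BGG^*)\prec\frac{\Xi}{r_tK}.
\]
Second, \eqref{k3} with $q=\infty$ and $\sum_b|q_b|\leq2$ give $\|B^{1/2}GP_e\|^2\prec(n/K)^3$. The quadratic variation of $\Xi$ thus has rate at most
\[
Cn^{-3}\,\|GB^{1/2}\|_2^2\,\max_e\|B^{1/2}GP_e\|^2\prec\frac{n\,\Xi}{r_tK^3}.
\]
Fix $\tau>0$ and stop when $\Xi$ reaches $N^\tau n/g$. Up to that time, $\Xi\prec(1+N^\tau g^{-1/3}+N^{\tau/2})\,n/g$, so w.o.p.\ the threshold is not reached. Hence $\Xi\prec n/g$.

After rescaling, the spectral decomposition at $\eta=g^{1/3}/N$ gives
\[
|\langle\psi_k,Q\psi_l\rangle|^2\leq C\eta^2n\,\Xi\prec L^{-2d}g^{-1/3}.\qedhere
\]
\end{proof}

Fix $E$ and pass to microscopic variables:
\[
\xi_k:=N(\lambda_k-E),\quad G(\zeta):=(H-E-\zeta/N)^{-1},\quad v(\zeta):=\sum_k\frac1{\xi_k-\zeta}+\frac E2,\quad\Pi:=v^2+\sigma^2.
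\]
For a function $\Phi$ of $H$, define the matrix $\nabla\Phi$ by $\rd\Phi=\Tr(\nabla\Phi\,\rd H)$. Put
\[
\cB(A,B):=\frac1{Nn}\sum_{a,b}S_{ab}\Tr(P_aAP_bB),\qquad\mathcal L_\zeta\Phi:=\cB(G(\zeta),\nabla\Phi).
\]

\begin{lemma}\label{loop}
Let $|\zeta|,|\zeta'|\leq g^{1/30}$ and $|\im\zeta|,|\im\zeta'|\geq1/2$. Then
\begin{equation}\label{BGG}
\cB(G(\zeta),G(\zeta'))-\sum_k\frac1{(\xi_k-\zeta)(\xi_k-\zeta')}\prec g^{-1/60}.
\end{equation}
There is also a random variable $\varepsilon(\zeta)\prec g^{-1/60}$, surely bounded by $N^C$, such that for every smooth bounded $\Phi$ with bounded gradient
\begin{equation}\label{loopeq}
\E\big[(\Pi(\zeta)+\varepsilon(\zeta))\Phi\big]=\E\,\mathcal L_\zeta\Phi .
\end{equation}
\end{lemma}
\begin{proof}
Let $K=g^{1/30}$. Choose $\zeta_*=\pm iK$ and $m$ in the same half-plane as $\zeta$, and define
\[
f_k=\frac1{\xi_k-\zeta}-\frac1{\xi_k-\zeta_*},\qquad F=\sum_{|\xi_k|\leq K^2}Nf_k\,\psi_k\psi_k^* .
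\]
By \eqref{k1}, the sum has $O(K^2)$ terms w.o.p., and $|f_k|\leq C$. For $|\xi_k|>K^2$ we have $|f_k|\leq CK^{-1}\im(\xi_k-iK^2)^{-1}$. Applying \eqref{k1} at $\zeta_*$ and at $iK^2$ gives
\begin{equation}\label{dec}
\|G(\zeta)-F-m\|_{\max}\prec K^{-1/2}=g^{-1/60}.
\end{equation}
The same estimates, and \eqref{k1} at height $N^{\tau}$, give
\begin{equation}\label{sums}
\sum_k|\xi_k-\zeta_*|^{-2}\prec K^{-1},\qquad\sum_{|\xi_k|>K^2}|\xi_k-\zeta|^{-2}\prec K^{-2},\qquad\sum_k|\xi_k-\zeta|^{-2}\prec1 .
\end{equation}

Let $F'$ and $f_k'$ correspond to $\zeta'$. By Lemma~\ref{que},
\[
\cB(F,F')-\sum_{|\xi_k|\leq K^2}f_kf_k'\prec K^4g^{-1/6}=g^{-1/30}.
\]
In the same way $\cB(F^*,F)\prec1$. The form $\cB$ satisfies the Cauchy--Schwarz inequality, with $\cB(A^*,A)\leq\|A\|_{\max}^2$ and $\cB(1,1)\leq1/g$. Together with \eqref{dec} and \eqref{sums}, this proves \eqref{BGG}.

Now write $h_a=\tr P_aG(\zeta)$ and $\bar h=N^{-1}\Tr G(\zeta)=v-E/2$. Lemma~\ref{que} and \eqref{dec} give $h_a-\bar h\prec g^{-1/60}$ and $\bar h\prec K^2$. Gaussian integration by parts in $\E[N^{-1}\Tr(HG)\,\Phi]$ gives
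\[
\E\Big[\Big(1+(E+\zeta/N)\bar h+L^{-d}\sum_{a,b}S_{ab}h_ah_b\Big)\Phi\Big]=\E\,\mathcal L_\zeta\Phi .
\]
This is \eqref{loopeq} with $\varepsilon=\zeta\bar h/N+L^{-d}\sum_{a,b}S_{ab}(h_a-\bar h)(h_b-\bar h)$.
\end{proof}

Using the principal logarithm, define the smoothed counting function
\[
\cN^\eta(E,\theta):=-\frac1\pi\im\Tr\log(H^\theta-E-i\eta)+\frac{EN\eta}{2\pi}.
\]

\begin{proposition}\label{micro}
For every $D$ there is a constant $C_D$ such that, for $N$ large and with probability at least $1-N^{-D}$,
\[
|\cN(E,\theta)-\cN^\eta(E,\theta)|\leq C_D\sqrt\eps\,\Lambda
\]
for all $E$, all $\theta$ and all $\eta$ with $g^{\eps/2}\leq N\eta\leq g^{2\eps}$.
\end{proposition}
\begin{proof}
We use the following principle. Let $Z$ be a real random variable. Suppose that
\begin{equation}\label{stein}
x\,\E\phi(Z)\leq a\,\E\phi'(Z)+N^{-D}
\end{equation}
for all smooth nondecreasing $\phi$ that equal $0$ below $x$, equal $1$ above $2x$, and have $\phi'\leq N$. Suppose also that $x/a\leq N$. Take for $\phi$ a ramp from $u$ to $u+4a/x$ with $\phi'\leq x/(2a)$. This gives $\PP(Z>u+4a/x)\leq\frac12\PP(Z>u)+N^{-D}/x$. Iterating,
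\begin{equation}\label{tail}
\PP(Z>2x)\leq2^{1-x^2/(4a)}+2N^{-D}/x .
\end{equation}
Below, exceptional events contribute only $O(N^{-D})$ to expectations, because all integrands are bounded by a fixed power of $N$. Put $y_0=\Lambda^{4/5}$ and $y_1=N\eta$.

\emph{Step 1: w.o.p., $|\Pi(iy)|\leq\Lambda^{3/5}/y$ for all $y\in[y_0,y_1]$.} We have $\nabla v(\zeta')=-\partial_{\zeta'}G(\zeta')$. By \eqref{BGG} and Cauchy's estimate, w.o.p.,
\[
|\mathcal L_{iy}v(\pm iy)|\leq\sum_k|\xi_k-iy|^{-3}+g^{-1/70}\leq y^{-2}(1+|v(iy)|).
\]
Writing $\Pi=\Pi(iy)$, it follows that $|\mathcal L_{iy}\Pi|+|\mathcal L_{iy}\overline\Pi|\leq Cy^{-2}(1+|\Pi|)$. Let $x=\Lambda^{3/5}/(2y)\leq1/2$, and use \eqref{loopeq} with $\Phi=\overline\Pi\,\phi(|\Pi|)/|\Pi|$. We get
\[
\E[|\Pi|\phi]\leq\frac C{y^2}\,\E\Big[(1+|\Pi|)\Big(\phi'+\frac\phi{|\Pi|}\Big)\Big]+g^{-1/70}\,\E\phi+N^{-D}.
\]
On the support of $\phi$ we have $|\Pi|\geq x$, and on that of $\phi'$ we have $|\Pi|\leq1$. The terms containing $\phi$ on the right are absorbed by the left side, since $x^2y^2\to\infty$ and $x\gg g^{-1/70}$. This gives \eqref{stein} for $Z=|\Pi|$ with $a=C/y^2$. As $x^2/a=c\Lambda^{6/5}\gg\log N$, the claim follows from \eqref{tail}.

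Let $\tilde v=v-i\sigma$. Since $\im v(iy)>0$, we have $|\tilde v|\leq|\Pi|/\sigma$. Thus, w.o.p., $|v(iy)|\leq C$ on $[y_0,y_1]$ and $\int_{y_0}^{y_1}|\tilde v(iy)|^2\,\rd y\leq C\Lambda^{2/5}$.

\emph{Step 2: the integral $\Upsilon:=\int_{y_0}^{y_1}\re v(iy)\,\rd y$.} From $\Pi=2i\sigma\tilde v+\tilde v^2$ we get, w.o.p.,
\[
\Upsilon=\frac1{2\sigma}\int_{y_0}^{y_1}\im\Pi(iy)\,\rd y+O(\Lambda^{2/5}).
\]
Moreover $\nabla\Upsilon=\im G(iy_0)-\im G(iy_1)$. By \eqref{BGG}, w.o.p.,
\[
|\mathcal L_{iy}\Upsilon|\leq\frac{\im v(iy_0)+\im v(iy_1)}y+g^{-1/70}\leq\frac Cy .
\]
Use \eqref{loopeq} with $\Phi=\phi(\pm\Upsilon)$, take imaginary parts and integrate over $y$. This gives
\[
\E[\pm\Upsilon\phi]\leq C\log y_1\,\E\phi'+C\Lambda^{2/5}\,\E\phi+N^{-D}.
\]
So \eqref{stein} holds for $Z=\pm\Upsilon$ with $a=C\eps\Lambda$ and $\Lambda^{1/2}\leq x\leq\Lambda^2$. By \eqref{tail}, $|\Upsilon|\leq C_D\sqrt\eps\,\Lambda$ with probability at least $1-N^{-D}$. Since $H^\theta\overset d=H$, a net of size $N^C$ extends this bound, and that of Step~1, to all $E,\theta,\eta$.

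\emph{Step 3: the remaining scales.} If $E$ is not an eigenvalue, then
\[
\pi(\cN^\eta-\cN)=\int_0^{y_1}\re v(iy)\,\rd y=\Upsilon+y_0\re v(iy_0)+\sum_k\Big(\arctan\frac{y_0}{\xi_k}-\frac{y_0\xi_k}{\xi_k^2+y_0^2}\Big).
\]
The $k$-th summand is at most $Cy_0^2/(\xi_k^2+y_0^2)$ in modulus. The last two terms are therefore at most $Cy_0|v(iy_0)|\leq C\Lambda^{4/5}$. If $E$ is an eigenvalue, take the limit from the right.
\end{proof}

\subsection{Proof of Proposition~\ref{key}}
Realise $H$ as $H_{t_2}/\sqrt{t_2}$, and take $\im m>0$. Put $\cX_t(E,\theta):=\Tr\log(H_t^\theta-z_t)$. It\^o's formula gives
\begin{equation}\label{dX}
\rd\cX_t=\rd\cM_t+\frac N2m^2\,\rd t-\frac n2\sum_{a,b}S_{ab}(h_a-m)(h_b-m)\,\rd t,\qquad\rd\cM_t:=\Tr(G_t\,\rd H_t^\theta).
\end{equation}
On $[t_0,t_2]$ we have $M_t\geq g^{-\delta}Nr_t$. By \eqref{k1}, the integral of the last term of \eqref{dX} over this interval is $\prec g^{2\delta-\eps}$.

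For two sets of parameters, $\rd\langle\cM^1,\cM^2\rangle=\Tr(S^\theta T_t)\,\rd t$. Conjugating $\cM^2$ replaces $m_2$ by $\bar m_2$. By Proposition~\ref{two}, w.o.p.,
\begin{equation}\label{br}
|\Tr S^\theta T_t-\Tr S^\theta\Theta_t|\leq\frac{g^{7\delta}}{Nr_t^2}\qquad(t_0\leq t\leq t_2),
\end{equation}
and the right side has integral at most $g^{-13\delta}$.

\emph{Times up to $t_1$.} The quantity $\cX_{t_0}$ is independent of $\theta$ up to $O(N^{-D})$. This is clear if $t_0=0$, and follows from Lemma~\ref{gauge} otherwise. Let $p_j$ be the $j$-step transition function of the random walk on $\Z^d$ with symbol $\widehat S$. For $\alpha=1$, the expansion in winding numbers reads
\[
\Tr S^\theta\Theta_t=\sum_{j\geq1}t^{j-1}L^d\sum_{\nu\in\Z^d}p_j(L\nu)\,e^{i\theta\cdot\nu}.
\]
The Gaussian bound $p_j(x)\leq Cj^{-d/2}e^{-c|x|^2/j}$ gives $L^d\sum_{\nu\neq0}p_j(L\nu)\leq Ce^{-cL^2/j}$. The term $\nu=0$ cancels in the quadratic variation of $\cM(E,\theta)-\cM(E,0)$. On $[t_0,t_1]$ this quadratic variation is therefore, w.o.p., at most
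\[
1+C\sum_{j\geq1}\frac{t_1^j}je^{-cL^2/j}\leq C(1+\delta\Lambda).
\]
Hence, with probability at least $1-N^{-D}$, for all $E$ and $\theta$,
\begin{equation}\label{early}
|\cX_{t_1}(E,\theta)-\cX_{t_1}(E,0)|\leq C_D\sqrt\eps\,\Lambda .
\end{equation}

\emph{Times after $t_1$.} Define $X_t:=-\pi^{-1}\im(\cM_t-\cM_{t_1})$. Then
\[
\rd\langle X(i),X(j)\rangle=\frac1{2\pi^2}\re\big(\rd\langle\cM^i,\overline{\cM^j}\rangle-\rd\langle\cM^i,\cM^j\rangle\big).
\]
We evaluate $\Tr S^\theta\Theta_t=\sum_p\alpha\widehat S(p)/(1-t\alpha\widehat S(p))$ by Lemma~\ref{prop}. In the second bracket $\omega\geq c$, so the sum is $O(L^d)$. In the first bracket $\omega\asymp|E_i-E_j|$. The momenta other than the smallest one, $p_*$, contribute $O(L^2\log L)$ in total. Put $\beta=m_i\bar m_j\widehat S(p_*)$. Together with \eqref{br} we obtain, w.o.p.,
\begin{equation}\label{rate}
\Big|\frac{\rd}{\rd t}\langle X(i),X(j)\rangle-\frac1{2\pi^2}\re\frac\beta{1-t\beta}\Big|\leq\frac{e_t}4,\qquad e_t:=C\Big(\frac{g^{7\delta}}{Nr_t^2}+L^2\log L\Big).
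\end{equation}
For large $N$ we have $\int_{t_1}^{t_2}e_t\,\rd t\leq g^{-\delta/2}$.

The ratio $\beta/(1-t\beta)$ equals $1/r_t$ if $i=j$. Its modulus is at most $C/(r_t+\mathsf d_{ij})$, and it is real and at least $-1$ if the energies agree. Moreover
\[
\Big|\frac1{r_t}-\frac\beta{1-t\beta}\Big|\leq\frac{|1-\beta|}{r_t^2}\leq\frac{C\mathsf d_{ij}}{r_t^2}.
\]
The points $(E,\theta)$ and $(E,\theta^\sharp)$ have $\mathsf d\leq C/N$. So $X(E,\theta)-X(E,\theta^\sharp)$ has bracket $o(1)$, and w.o.p.
\begin{equation}\label{grid}
\sup_{E,\theta}|X_{t_2}(E,\theta)-X_{t_2}(E,\theta^\sharp)|\leq\Lambda^{3/5}.
\end{equation}

\emph{Proof of (a).} Write $z_{t_2}/\sqrt{t_2}=E^*+i\eta$. Then $E^*=E+O(r_{t_2}^2)$ and $N\eta\asymp g^\eps$. Set
\[
A(E):=-\frac1\pi\im\Big(\cX_{t_1}(E,0)+\frac N2m^2(t_2-t_1)\Big)+\frac{E^*N\eta}{2\pi},
\]
which is $\cF_{t_1}$-measurable. By \eqref{dX}, \eqref{early} and \eqref{grid},
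\[
\cN^\eta(E^*,\theta)=A(E)+X_{t_2}(E,\theta^\sharp)+O(\sqrt\eps\,\Lambda).
\]
By \eqref{k1}, the derivative of $\cN^\eta(\cdot,\theta)$ is w.o.p.\ equal to $N\varrho(E)(1+O(g^{-\eps/2}))$ within distance $C\Lambda^2/N$ of $E$. Moving the energy from $E^*$ to $E+x/(N\varrho(E))$ therefore changes $\cN^\eta$ by $x+o(1)$. Proposition~\ref{micro} now gives \eqref{rep}.

\emph{Proof of (b).} Let $c_t(i,j)$ be the expectation of $\frac{\rd}{\rd t}\langle X(i),X(j)\rangle$. This matrix is positive semidefinite. The derivative is surely bounded by $N^C$, so $c_t(i,j)$ is within $e_t/2$ of the explicit expression in \eqref{rate}. Hence $c_t$ has the stated properties.

Finally, consider the first time at which $|\frac{\rd}{\rd t}\langle X(i),X(j)\rangle-c_t(i,j)|\geq e_t$ for some $i,j\in\cJ_0\times\Gamma$. From that time on, replace the increments of $X$ by those of an independent Gaussian martingale with covariance rate $c_t$. The modified process satisfies (b) almost surely. By \eqref{rate} it coincides with $X$ w.o.p., so (a) is preserved. \qed

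\end{document}
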